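# Persuasion by filtering with an adaptive device: sharp small-discount asymptotics for the scalar linear-quadratic game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Leader-Follower game in which a forward-looking Receiver controls a hidden state through unobserved actions. The Sender commits to a rule that adjusts the precision of his Kalman-Bucy observation to past messages. The state is scalar and mean-reverting, and both costs are quadratic. The precision can be varied at no cost below a fixed capacity, and the filter starts from its stationary variance. As the common discount rate $r$ tends to zero, we prove that the Sender's optimal normalised cost is $\bar V+\Lambda r\log(1/r)+o(r\log(1/r))$, however the Receiver breaks ties. The constants $\bar V$ and $\Lambda>0$ are explicit. The expansion is attained by a device that works at full precision until it is switched off for good. When the players disagree on the long-run mean of the state, we also prove that no garbling, delay or secret scoring of the same sensor improves the order $r\log(1/r)$. We apply the results to smart meters.

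## 1 Introduction

A provider of information can also withdraw it. An electricity producer who shows consumers their real-time consumption may, for instance, make the service conditional on the readings. Information then guides behaviour and rewards it at the same time. This second role meets two obstacles. The producer sees noisy readings rather than efforts, and the worst she can do to a consumer is to leave him uninformed.

Aïd, Bonesini, Callegaro and Campi (2024) brought stochastic filtering to the persuasion problem of Kamenica and Gentzkow (2011). Their Receiver (he) controls a hidden linear state and observes it through a device, whose precision the Sender (she) fixes once. They point out that letting the Sender change the precision over time gives a Leader-Follower game with partial information, which is open even in the linear-quadratic Gaussian case. The difficulty is that certainty equivalence fails. The Receiver's actions affect his future information, and each deviation leaves him with private knowledge of the state.

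In this paper, we solve the scalar version of this game to second order for patient players. We assume quadratic costs, a mean-reverting state, a stationary initial filter variance, and a precision that can be varied freely below an installed capacity. Theorem 3.4 shows that the Sender's normalised value at discount rate $r$ is
$$\bar V+\Lambda\, r\log(1/r)+o\big(r\log(1/r)\big).$$
The term $\bar V$ is the one that folk theorems suggest. It is the cost of a Sender who dictates actions, subject to the Receiver's participation. Our main contribution is the second term, including its exact constant. An ergodic criterion cannot detect it. The analysis has three parts.

First, we bound the performance of every device by means of one deviation. The Receiver steers the messages so that their likelihood ratio is close to an affine function of an inverse Bessel process, and he then stops cooperating at random. No first-order approach is used.

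Second, we construct a device that matches the bound against all nearly optimal responses. It keeps a score that behaves like a three-dimensional Bessel process. When the score is almost exhausted, it runs a *deferred test*: the Receiver is asked to move the state while the score ignores the messages, and the displacement is scored afterwards. The persistence of the hidden state makes such a test possible.

Third, we let the Sender keep measurements to herself and send arbitrary messages. Provided the players disagree on the long-run mean, Theorem 3.7 shows that the loss is still at least of order $r\log(1/r)$.

**Literature review.** Continuous-time persuasion goes back to Ely (2017). The use of future information as a reward is developed by Ball (2023) and by Zhao, Mezzetti, Renou and Tomala (2024), with observed actions that do not move the state. Sayin, Akyol and Başar (2019) study strategic sensors for linear-quadratic control. Rabi, Ramesh and Johansson (2014) discuss the dual effect created by nonlinear encoders. Hernández, Hernández-Santibáñez, Hubert and Possamaï (2024) reduce closed-loop Stackelberg games with an observed state to stochastic target problems.

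That patience overcomes moral hazard is classical (Radner, 1985; Fudenberg, Levine and Maskin, 1994). Rates of convergence in repeated games are studied by Hörner and Takahashi (2016) and by Sugaya and Wolitzky (2025). The latter show that withholding feedback does not improve the power in the rate. Theorem 3.7 is a statement of that kind at logarithmic precision, in a different model. Logarithmic losses caused by square-root fluctuations also occur in online allocation (Lueker, 1998; Bray, 2019). We know of no earlier result giving the rate, or its constant, for persuasion with a controlled hidden state.

Several tools are borrowed. Promised utility as a state variable follows Sannikov (2008). Its correction for a hidden belief gap follows Williams (2011), Prat and Jovanovic (2014) and DeMarzo and Sannikov (2017). Abreu, Milgrom and Pearce (1991) showed that delayed evaluation can relax incentive constraints. Chassang (2013) evaluates contracts without computing the best response. Our averaging uses the perturbed test functions of Papanicolaou, Stroock and Varadhan (1977).

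**Paper's roadmap.** Section 2 presents the application. Section 3 defines the game and proves the theorems, with one estimate postponed to Appendix A. Section 4 returns to the application, and Section 5 concludes.

**Notation.** We set $\ell:=\log(1/r)$ and $\|\phi\|^2:=\mathbb E\int_0^\infty e^{-rt}\phi_t^2dt$. The rate $r$ is always small. Positive constants $c,C$ and the symbols $O,o$ are uniform over devices and strategies. A quantity is *negligible* if it is $O(r^N)$ for every $N$. Terms with a factor $e^{-r\tau}$ vanish on $\{\tau=\infty\}$.

## 2 Application: a smart meter that can be switched off

We take the representative consumer of Aïd et al. (2024, Section 2.1). His consumption reverts to a habit $x^{\rm h}$:
$$dX_t=-\kappa(X_t-x^{\rm h})dt+v_tdt+dW_t .$$
He bears discomfort $u_0(X-x^{\rm h})^2$, an effort cost $v^2/(2\gamma)$ and the bill $(p_0+p_1X)X$. The producer collects the bill and pays $g_0X+g_1X^2$. As in that paper, the pricing imperfection $k_{\rm I}:=g_1-p_1$ is positive, so both costs are strictly convex.

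The producer has installed a meter of precision $b$, whose cost is sunk. She may now program it to lower its precision in response to past readings. We ask what she gains from this option, and how much of the gain is lost because the meter cannot tell low effort from bad luck. Section 4 gives the answers.

## 3 Linear-quadratic discounted persuasion game

Fix $\kappa,F,b>0$ and $x^{\rm R},x^{\rm S},x_0\in\mathbb R$. Let $P>0$ solve $1-2\kappa P-b^2P^2=0$, and set $\nu:=bP$ and $k:=b^2P$. The state and the message follow
$$dX_t=(-\kappa X_t+v_t)dt+dW_t,\qquad dM_t=b_tX_tdt+dB_t,\qquad M_0=0,$$
where the Brownian motions $W,B$ and $X_0\sim\mathcal N(x_0,P)$ are independent. The players minimise
$$J^{\rm R}=\mathbb E\int_0^\infty e^{-rt}\big(v_t^2+F(X_t-x^{\rm R})^2\big)dt,\qquad J^{\rm S}=\mathbb E\int_0^\infty e^{-rt}(X_t-x^{\rm S})^2dt .$$

When $b_t$ and $v_t$ depend on past messages, the filter is conditionally Gaussian (Liptser and Shiryaev, 2001, Chapters 11–12). Its mean $\widehat X$, variance $P_t$ and innovation $I$ satisfy
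$$d\widehat X_t=(-\kappa\widehat X_t+v_t)dt+b_tP_tdI_t,\qquad dM_t=b_t\widehat X_tdt+dI_t,\qquad \dot P_t=1-2\kappa P_t-b_t^2P_t^2,\tag{3.1}$$
with $\widehat X_0=x_0$ and $P_0=P$. We define the game in this separated form, using the weak formulation.

**Definition 3.1.** A *device* is a progressively measurable functional $b_t=b_t(M)\in[0,b]$. A *strategy* is a filtered probability space carrying a Brownian motion $I$, a progressive process $v$ with $\|v\|<\infty$, and a solution of (3.1). Its costs are obtained by replacing $(X_t-x)^2$ with $(\widehat X_t-x)^2+P_t$. It is an *$\varepsilon$-response* if $J^{\rm R}$ is within $\varepsilon$ of its infimum.

Note that $P\le P_t\le 1/(2\kappa)$. The Sender's optimistic and pessimistic values are
$$V^-(r):=\inf_{\text{devices}}\ \lim_{\varepsilon\downarrow0}\ \inf_{\varepsilon\text{-responses}} rJ^{\rm S},\qquad V^+(r):=\inf_{\text{devices}}\ \lim_{\varepsilon\downarrow0}\ \sup_{\varepsilon\text{-responses}} rJ^{\rm S}.$$

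We often use the following consequence of Itô's formula. If $dy=(-cy+\phi)dt+\psi\,dI$ between stopping times $\tau\le\tau'$, then
$$\mathbb E[e^{-r\tau'}y_{\tau'}^2]+c\,\mathbb E\int_\tau^{\tau'}e^{-rt}y^2dt\le\mathbb E[e^{-r\tau}y_\tau^2]+\mathbb E\int_\tau^{\tau'}e^{-rt}\Big(\frac{\phi^2}{c}+\psi^2\Big)dt.\tag{3.2}$$
When $\psi=0$, this holds pathwise.

### 3.1 The Receiver's problem

Let $x^\circ:=Fx^{\rm R}/(F+\kappa(\kappa+r))$. From now on, we measure the state from $x^\circ$ and the control from $\kappa x^\circ$. The dynamics are unchanged, and the Sender's target becomes $m:=x^{\rm S}-x^\circ$. Up to a constant, the Receiver's running cost becomes $v^2+Fx^2+2\kappa x^\circ(v-(\kappa+r)x)$. The last term has the same discounted expectation under all strategies, so we drop it.

Let $G>0$ solve $G^2+(2\kappa+r)G=F$, and set
$$\beta:=\kappa+G,\qquad \mu:=\beta+k,\qquad \omega:=\frac{G^2\nu^2}{2\kappa+r},\qquad \omega_t:=\frac{G^2b_t^2P_t^2}{2\kappa+r}.$$
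The *distortion* $D:=v+G\widehat X$ is the departure from the certainty-equivalent control. It gives $d\widehat X=(-\beta\widehat X+D)dt+b_tP_tdI$.

**Lemma 3.2.** *Up to a constant independent of the device and the strategy, $J^{\rm R}=-R$, where the Receiver's rent is*
$$R:=\mathbb E\int_0^\infty e^{-rt}(\omega_t-D_t^2)dt .$$

*Proof.* By Itô's formula for $e^{-rt}G\widehat X_t^2$, the cost $J^{\rm R}$ is a constant plus $\mathbb E\int_0^\infty e^{-rt}(D^2+Gb_t^2P_t^2+FP_t)dt$. The Riccati equation gives
$$\int_0^\infty e^{-rt}(\nu^2-b_t^2P_t^2)dt=(2\kappa+r)\int_0^\infty e^{-rt}(P_t-P)dt.\tag{3.3}$$
Eliminating the term $FP_t$ by (3.3) and using the equation for $G$ proves the claim. ∎

Our lower bounds use two ways of modifying a strategy.

*Quitting.* At any stopping time, the Receiver can switch to $D=0$ for ever, and his continuation rent is then nonnegative. This continuation exists by Girsanov's theorem. Indeed, under Wiener measure for $M$, the solution of $d\widehat X=-(\beta+b_t^2P_t)\widehat Xdt+b_tP_tdM$ has uniformly sub-Gaussian tails. In particular, every $1$-response has $R\ge-1$.

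*Steering.* Let $\tau$ be a bounded stopping time, and let $\Delta$ be adapted and uniformly Lipschitz on $[0,\tau]$, with $\Delta_0=0$. Let $\mathbb Q$ have as density the stochastic exponential of $\int_0^\tau b_t\Delta_tdI_t$. Then $I':=I-\int_0^{\cdot\wedge\tau}b_t\Delta_tdt$ is a $\mathbb Q$-Brownian motion. On $[0,\tau]$, the pair $(\widehat X+\Delta,M)$ solves (3.1) driven by $I'$, with distortion $D+u$, where
$$u:=\dot\Delta+(\beta+b_t^2P_t)\Delta.\tag{3.4}$$

### 3.2 The stationary benchmark

Let $\alpha>\beta$ be the unique solution of
$$\beta^2m^2\Big(1-\frac{\beta^2}{\alpha^2}\Big)^2+\frac{\nu^2(\alpha-\beta)^2}{2\alpha}=\omega.\tag{3.5}$$
It exists because the left-hand side increases from $0$ to $\infty$, with positive derivative. Set
$$\theta:=\alpha-\beta,\quad \lambda:=\frac1{\alpha^2-\beta^2},\quad \bar m:=\frac{\beta^2}{\alpha^2}m,\quad \bar x:=m-\bar m,\quad \xi(x):=\alpha\bar x-\theta x .$$
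With $b_t=b$ and $D=\xi(\widehat X)$, the filter has generator $\mathcal L=-\alpha(x-\bar x)\partial_x+\frac12\nu^2\partial_{xx}$. We write $\langle\cdot\rangle$ for the mean under its invariant law $\mathcal N(\bar x,\nu^2/(2\alpha))$. Equation (3.5) says that $\langle\xi^2\rangle=\omega$, so this distortion leaves the Receiver no rent in the long run.

For every polynomial $p$ of degree at most two, the equation $\mathcal L\chi=p-\langle p\rangle$ has a solution of degree at most two. Let $U$ be such a solution of $\mathcal LU=\omega-\xi^2$, and define
$$a:=2\xi+U',\qquad bz:=2(\mu\xi-\mathcal L\xi)+kU',\qquad \sigma^2:=\langle z^2\rangle.\tag{3.6}$$
One finds $\alpha U'=\theta^2(x-\bar x)-2\beta\theta\bar x$, and therefore
$$\lambda\alpha\,a=2\bar m-(x-\bar x),\qquad \lambda\alpha\,bz=2(\alpha+k)\bar m-(2\alpha+k)(x-\bar x).$$
The two constants of the expansion are
$$\bar V:=P+\frac{\nu^2}{2\alpha}+\bar m^2,\qquad \Lambda:=\frac{\lambda\sigma^2}{\langle a^2\rangle}=\frac{8\alpha(\alpha+k)^2\bar m^2+(2\alpha+k)^2\nu^2}{b^2(\alpha^2-\beta^2)(8\alpha\bar m^2+\nu^2)}.\tag{3.7}$$
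All these quantities are smooth in $r\ge0$. The proofs use their values at $r$. Evaluating $\bar V$ and $\Lambda$ at $r=0$ instead changes the theorems below by $O(r)$ only.

### 3.3 The Sender's problem

Set $\eta:=D-\xi(\widehat X)$ and $\Pi:=\mathbb E\int_0^\infty e^{-rt}(P_t-P)dt\ge0$.

**Lemma 3.3.** *For every device, $\mathbb E\int_0^\infty e^{-rt}(b-b_t)dt\le C\Pi$. If $R\ge-C$, then*
$$J^{\rm S}=\frac{\bar V}{r}+\lambda\big(R+\|\eta\|^2+c_1\Pi\big)+O(1),\qquad c_1:=(\alpha-\kappa)^2-r\theta\ge c.\tag{3.8}$$

*Proof.* The first claim follows from (3.3) and the identity $(b^2-b_t^2)P_t^2=\nu^2-b_t^2P_t^2+b^2(P_t^2-P^2)$.

Let $\Phi'=-2\lambda\xi$ with $\Phi(0)=0$. For all real $x$ and $D$,
$$(x-m)^2+\lambda D^2+\Phi'(x)(D-\beta x)+\lambda\theta\nu^2=\bar V-P+\lambda\omega+\lambda(D-\xi(x))^2 .$$
The nonconstant terms agree by inspection. The constant is identified by taking $D=\xi(x)$ and averaging. Itô's formula for $e^{-rt}\Phi(\widehat X_t)$ and (3.3) now give
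$$J^{\rm S}=\frac{\bar V+\lambda\omega}{r}+\lambda\|\eta\|^2-\lambda\|D\|^2+\big(1-\lambda\theta(2\kappa+r)\big)\Pi+O(1+r\|\widehat X\|^2).$$
By (3.3), $\|D\|^2=\omega/r-G^2\Pi-R$. In particular $r\|\widehat X\|^2\le C$, by (3.2). Substituting for $\|D\|^2$ and using $1=\lambda(\theta^2+2\beta\theta)$ gives (3.8). ∎

**Theorem 3.4 (Sharp expansion).** *For all $\kappa,F,b>0$ and $x^{\rm R},x^{\rm S},x_0\in\mathbb R$, the game of Definition 3.1 satisfies*
$$V^\pm(r)=\bar V+\Lambda\,r\log(1/r)+o\big(r\log(1/r)\big),\qquad r\downarrow0 .$$
*More precisely:*

*(i) For every device and every $1$-response, $rJ^{\rm S}\ge\bar V+(\Lambda-o(1))r\ell$.*

*(ii) There is a stopping time $\zeta$ of $M$, depending on $r$, such that every $e^{-\ell^2}$-response to the device $b_t=b\mathbf 1_{t<\zeta}$ satisfies $rJ^{\rm S}\le\bar V+(\Lambda+o(1))r\ell$.*

The following heuristic, which the proofs do not use, explains the constant. Let $S$ be the continuation rent plus $U(\widehat X)$. Incentives force $dS\approx a\eta\,dt+z\,dI$, and the option to quit keeps $S$ essentially nonnegative. An average drift $f$ costs the Sender at least $\lambda f^2/\langle a^2\rangle$ per unit of time. The cheapest drift that keeps $S$ positive is the Bessel drift $\sigma^2/S$, for which $\mathbb E\int_0^{1/r}f^2dt\sim\sigma^2\ell$.

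### 3.4 The lower bound

*Proof of Theorem 3.4 (i).* By Lemma 3.3 we may assume that $R$, $\|\eta\|^2$ and $\Pi$ are $O(\ell)$, and it suffices to prove
$$\|\eta\|^2\ge(1-o(1))\,\sigma^2\ell/\langle a^2\rangle.\tag{3.9}$$
Let $dx=-\alpha(x-\bar x)dt+\nu dI$, started at $\widehat X_0$, and let $y:=\widehat X-x$. Then $dy=(-\alpha y+\eta)dt+(b_tP_t-\nu)dI$. Put
$$n_t:=\eta_t^2+y_t^2+(b-b_t)+(P_t-P)+r .$$
By (3.2), $\mathbb E\int_0^\infty e^{-rt}n_tdt=O(\ell)$, and $\mathbb E[e^{-r\tau}y_\tau^2]=O(\ell)$ for every stopping time $\tau$.

**Step 1: the steering process.** Set
$$h=\ell^{-10},\qquad \bar\pi=\ell^{-15},\qquad \pi_0=\ell^{-16},\qquad \underline\pi=\ell^2\sqrt r,\qquad T=\frac1{r\ell}.$$
Define $(\pi,\Delta)$ by the locally Lipschitz delay equation
$$d\pi_t=(1+\pi_t)b_t\Delta_tdI_t,\qquad \Delta_t=-\frac1{bh}\int_{(t-h)^+}^t\pi_s^2z(x_s)\mathbf 1_{s<\tau'}ds,$$
where $\tau':=T\wedge\inf\{t:\pi_t\notin(\underline\pi,\bar\pi)\}$. Let $\tau''$ be the first time $t$ at which $|x_t|\ge\ell$, or at which
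$$|x_t-x_s|+|\pi_t/\pi_s-1|\ge\ell^{-2}\quad\text{for some }s\in[(t-h)^+,t].$$
Put $\tau:=(\tau'+h)\wedge\tau''$ and $\mathcal G:=\{\tau'+h<\tau''\}$. On $\mathcal G$ we have $\Delta_\tau=0$. On $[0,\tau]$, with $u$ as in (3.4),
$$\underline\pi/2\le\pi\le2\bar\pi,\qquad |x|\le\ell,\qquad |\Delta|\le C\ell\pi^2,\qquad |u|\le C\ell^{11}\pi^2.\tag{3.10}$$
Outside two intervals of length at most $h$, we also have
$$b\Delta=-\pi^2\big(z(x)+O(1/\ell)\big).\tag{3.11}$$

Before $\tau$, both $x$ and $\log\pi$ have bounded volatility and drift $O(\ell)$. Apply the exponential martingale inequality on $O(T/h)$ overlapping intervals of length $2h$. It gives $\mathbb P(\mathcal G^c)\le C(T/h)e^{-c\ell^6}$, which is negligible.

**Step 2: the deviation.** The Receiver steers by $\Delta$ until $\tau$, so that $d\mathbb Q/d\mathbb P=(1+\pi_\tau)/(1+\pi_0)$. On $\mathcal G$, he then resumes his original strategy with probability $1/(1+\pi_\tau)$, using an independent coin. In all other cases he quits.

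Write $\mathcal I[\phi]:=\mathbb E\int_0^\tau e^{-rt}\phi_tdt$. The new rent is at most $R+1$, so
$$(1+\pi_0)(R+1)\ge\mathcal I\big[(1+\pi)(\omega_t-(D+u)^2)\big]+\mathbb E\Big[\mathbf 1_{\mathcal G}\int_\tau^\infty e^{-rt}(\omega_t-D^2)dt\Big].$$
The last term is at least $R-\mathcal I[\omega_t-D^2]-C\,\mathbb P(\mathcal G^c)/r$. Since $\pi_0R=o(1)$, we obtain
$$\mathcal I[\pi(D^2-\omega_t)]+\mathcal I[(1+\pi)(2Du+u^2)]\ge-2.\tag{3.12}$$

**Step 3: expansion.** Let $Q:=\mathcal I[\pi^2]$, and write $\approx$ for equality up to $o(1+Q)$. Then $\mathcal I[\phi]\approx0$ whenever
$$|\phi|\le C(\ell^{-1}\pi^2+\ell^{-2}n).\tag{3.13}$$
In the next three applications of Itô's formula, the boundary terms are $O(\ell^2\bar\pi)$. Each discarded integrand satisfies (3.13), by (3.10) and the bound $\pi(|\eta|+|y|)\le\pi^2+n$.

First, Itô's formula for $e^{-rt}\pi U(\widehat X)$ and the equation $\mathcal LU=\omega-\xi^2$ give
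$$\begin{aligned}\mathcal I[\pi(D^2-\omega_t)]&\approx\mathcal I\Big[\pi\Big(a(\widehat X)\eta+\eta^2+\omega-\omega_t+\tfrac12U''(b_t^2P_t^2-\nu^2)-rU(\widehat X)\Big)\Big]\\&\quad+\mathcal I\big[(1+\pi)b_t^2P_t\Delta U'(\widehat X)\big]\\&\approx\mathcal I[\pi a(x)\eta+k\Delta U'(x)].\end{aligned}$$
Second, $D=\xi(x)+\eta-\theta y$. Itô's formula for $e^{-rt}\xi(x)\Delta$ therefore gives
$$\mathcal I[(1+\pi)(2Du+u^2)]\approx\mathcal I[2\xi(x)(\dot\Delta+\mu\Delta)]\approx\mathcal I[2\Delta(\mu\xi-\mathcal L\xi)(x)].$$
Third, let $p$ be quadratic and $\mathcal L\chi=p-\langle p\rangle$. Itô's formula for $e^{-rt}\pi^2\chi(x)$ gives
$$\mathcal I[\pi^2p(x)]\approx\langle p\rangle Q.\tag{3.14}$$

By (3.6), the terms in $\Delta$ add up to $\mathcal I[b\Delta z(x)]$. By (3.11) and (3.14), this is $\approx-\sigma^2Q$. Thus (3.12) becomes
$$\mathcal I[\pi a(x)\eta]\ge\sigma^2Q-2-o(1+Q).\tag{3.15}$$

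**Step 4: the size of $Q$.** Since $rT\to0$, Itô's formula, (3.11) and (3.14) give
$$\mathbb E\log\frac{\pi_0}{\pi_\tau}=\frac12\mathbb E\int_0^\tau\frac{(1+\pi)^2b_t^2\Delta^2}{\pi^2}dt\approx\frac{\sigma^2}2Q .$$
The left-hand side is at most $\ell/2$, so $Q=O(\ell)$.

The martingale $\pi$ reaches $\bar\pi$ before $\tau$ with probability at most $1/\ell$. Moreover,
$$\mathbb P(\mathcal G,\ \tau'=T)\le CQ/(T\underline\pi^2)=O(\ell^{-2}).$$
Hence $\pi_\tau\le2\underline\pi$ with probability $1-o(1)$. Since always $\log(\pi_0/\pi_\tau)\ge-\log(2\ell)$, it follows that $Q=(1+o(1))\ell/\sigma^2$.

By the Cauchy-Schwarz inequality and (3.14), the left-hand side of (3.15) is at most $(1+o(1))\|\eta\|\sqrt{\langle a^2\rangle Q}$. This proves (3.9). ∎

### 3.5 An asymptotically optimal device

#### 3.5.1 Construction

Until the switch-off time $\zeta$, the device computes from $M$ a continuous *recommended distortion* $\rho$, the filter $\widetilde X$ of an obedient Receiver, and a *score* $Y$:
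$$d\widetilde I=dM-b\widetilde Xdt,\qquad d\widetilde X=(-\beta\widetilde X+\rho)dt+\nu d\widetilde I,\qquad \widetilde X_0=\widehat X_0,$$
$$d\rho=A\,dt+H\,d\widetilde I,\qquad dY=(rY+\rho^2-\omega)dt+Z\,d\widetilde I,\qquad bZ=2\big((\mu+r)\rho-A\big).\tag{3.16}$$
The Receiver can compute these processes too. The device also keeps a process $x$, which obeys the equation of $\widetilde X$ but is occasionally reset.

Set
$$s_-=\ell^{3/4},\qquad s_0=\ell^{7/8},\qquad s_+=r^{-3/5},\qquad L^2=\ell^{33/32},$$
$$\delta(s):=\frac{\sigma^2/s-rs}{\langle a^2\rangle},\qquad \mathcal O:=\{(s,x):s_-<s<s_+,\ |x|<s^{1/100}\}.$$
On $[s_-,s_+]$ we have $r\le s^{-5/3}$ and $|\delta^{(i)}(s)|\le Cs^{-2/3-i}$ for $i\le2$. Let $x^*=O(1)$ be the zero of the affine function $\xi+\delta(s_0)a$, and let $y^*:=s_0-U(x^*)$.

The device runs in cycles, which start at times $0=\varsigma_1<\varsigma_2<\cdots$. At each start, $\rho=0$, $Y=y^*$, and $x$ is reset to $x^*$. A cycle has three phases.

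**Scoring.** Put $S:=Y+U(x)$ and $\rho:=\xi(x)+\delta(S)a(x)$, until the time $\tau_n$ at which $(S,x)$ leaves $\mathcal O$.

This prescription is implicit, so we check that it is well posed. It requires $dS=\Gamma dt+\Sigma d\widetilde I$, where
$$\Gamma=r(S-U)+\delta a^2+\delta^2a^2,\qquad \Sigma=Z+\nu U',$$
$$A=\mathcal L\xi+\delta\mathcal La+\delta a(\xi'+\delta a')+\delta'a\Gamma+\nu\delta'a'\Sigma+\tfrac12\delta''a\Sigma^2 .$$
The formula for $Z$ then reads $\Sigma=z+\epsilon_0+\epsilon_1\Sigma+\epsilon_2\Sigma^2$. The coefficients $\epsilon_i(s,x)$ are smooth and $O(s^{-3/5})$ on $\overline{\mathcal O}$. By contraction, there is a unique root with $|\Sigma-z|\le1$, and it is smooth. We use this root. On $\overline{\mathcal O}$,
$$\Gamma=\frac{\sigma^2}s+\delta\,(a^2-\langle a^2\rangle)+O(s^{-5/4}),\qquad \Sigma=z+O(s^{-1/2}),\tag{3.17}$$
and $H=\nu(\xi'+\delta a')+\delta'a\Sigma=-\nu\theta+o(1)<0$.

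**Deferred test.** Count time from $\tau_n$.

- On $[0,1]$, $\rho$ moves linearly to $1$.
- On $[1,t_1]$, $\rho=e^{(\mu+r)(t-1)}$, where $t_1$ is the time at which this equals $L$. Here $Z=0$.
- On $[t_1,t_2]$, with $t_2:=t_1+1=O(\log\ell)$, $\rho$ moves linearly to $0$.

Let $Y_n'$ be the final score. The test *fails* on the event $E_n:=\{Y_n'\notin[y^*,\omega/(2r)]\}$. In that case the device is switched off, that is, $\zeta:=\tau_n+t_2$.

**Rest.** After a successful test, $\rho=0$, so that $\dot Y=rY-\omega\le-\omega/2$. The next cycle starts when $Y=y^*$.

Each phase is a stochastic differential equation with locally Lipschitz coefficients, and each cycle lasts at least one unit of time. The construction is therefore a well-defined functional of $M$, and also of $\widetilde I$. We have $H\le0$ throughout, and $\sum_ne^{-r\tau_n}\le C/r$.

#### 3.5.2 The Receiver's response

For any strategy, put $u:=D-\rho$ and $\Delta:=\widehat X-\widetilde X$. Before $\zeta$,
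$$d\widetilde I=dI+b\Delta\,dt,\qquad \dot\Delta=-\mu\Delta+u,\qquad \Delta_0=0.$$
After $\zeta$ we set $\rho=\Delta=0$ and $d\widetilde I=dI$. By (3.2), $\|\Delta\|\le C\|u\|$. The *obedient* strategy $u=0$ is obtained by running the construction with $\widetilde I=I$.

**Proposition 3.5.** *For every $e^{-\ell^2}$-response, the quantities $\|u\|$, $\mathbb E[e^{-r\zeta}]$ and $|R-y^*|$ are negligible.*

*Proof.* **Step 1: accounting.** By (3.16), before $\zeta$,
$$d\big(e^{-rt}(Y+2\rho\Delta)\big)=e^{-rt}(D^2-\omega-u^2+2bH\Delta^2)dt+e^{-rt}(Z+2H\Delta)dI.\tag{3.18}$$
For fixed $r$, the processes $\rho,Z,H$ are bounded, so the stochastic integral is bounded in $L^2$. On $\{\zeta=\infty\}$, the limit of $e^{-rt}(Y+2\rho\Delta)$ is zero, because $Y$ is bounded outside the tests and $e^{-rt}\Delta_t^2$ is pathwise bounded. Since $\rho_\zeta=0$ and $H\le0$,
$$R\le y^*-\|u\|^2-\mathbb E[e^{-r\zeta}Y_\zeta],\tag{3.19}$$
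with equality under obedience.

Consider the $n$-th test, and write $y:=Y_{\tau_n}$. Then $y\ge S_{\tau_n}/2\ge s_-/2$ and $|\rho_{\tau_n}|\le Cy^{1/100}$. Write $[\phi]:=\int_0^{t_2}e^{-rt}\phi_{\tau_n+t}\,dt$. Equations (3.16) and (3.18) give, respectively,
$$e^{-rt_2}Y'_n=y+[\rho^2-\omega+bZ\Delta]+N_1+N_2,\tag{3.20}$$
$$e^{-rt_2}Y'_n=y+2\rho_{\tau_n}\Delta_{\tau_n}+[D^2-u^2-\omega]+N_1+N_2.\tag{3.21}$$
Here $N_1$ and $N_2$ are the integrals of $e^{-rt}Z\,dI$ over $[0,1]$ and $[t_1,t_2]$. Given $\mathcal F_{\tau_n}$, they are centred Gaussian, with variances at most $Cy^{1/50}$ and $CL^2$. Moreover, $N_2$ is independent of $\mathcal F_{\tau_n+t_1}$.

Under obedience, $Y_n'$ is conditionally Gaussian, with mean in $[y+cL^2,Cs_+]$ and variance at most $C(y+L^2)$. Hence $\mathbb E[|Y_n'|\mathbf 1_{E_n}\mid\mathcal F_{\tau_n}]$ is uniformly negligible. Obedience thus earns $y^*$ up to a negligible amount, and our response satisfies
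$$R\ge y^*-\text{negligible}.\tag{3.22}$$

**Step 2: failing a test does not pay.** We have $[\omega]\le y/4$. By the pathwise form of (3.2),
$$|2\rho_{\tau_n}\Delta_{\tau_n}|\le\frac y4+\frac{4\rho_{\tau_n}^2}{y}\Delta_{\tau_n}^2\le\frac y4+\frac12e^{r\tau_n}\int_0^{\tau_n}e^{-rt}u^2dt .$$
At most one test fails. Applying (3.21) to that test, we deduce from (3.19) that $R\le y^*+\mathbb E\sum_ne^{-r\tau_n}\Psi_n$, where
$$\Psi_n:=-\mathbf 1_{E_n}\Big(\frac y2+[D^2]+N_1+N_2\Big)-\frac12\mathbf 1_{E_n^c}[u^2].$$

Condition on $\mathcal F_{\tau_n+t_1}$, and let $p$ be the conditional probability of $E_n$. The parts of $[D^2]$ and $[u^2]$ accrued before $t_1$ are now known. Their sum is at least a constant times $L^2$, because $D^2+u^2\ge\rho^2/2$. Hence, for some $c_2>0$,
$$\mathbb E\Big[\mathbf 1_{E_n}[D^2]+\tfrac12\mathbf 1_{E_n^c}[u^2]\ \Big|\ \mathcal F_{\tau_n+t_1}\Big]\ge c_2L^2\min(p,1-p).$$
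Since $N_2$ is centred, its conditional integrals over $E_n$ and $E_n^c$ are opposite. Therefore
$$\big|\mathbb E[\mathbf 1_{E_n}N_2\mid\mathcal F_{\tau_n+t_1}]\big|\le c_2L^2\min(p,1-p)+\mathbb E(|N_2|-c_2L^2)^+ .$$
Combining the two bounds gives
$$\mathbb E[\Psi_n\mid\mathcal F_{\tau_n}]\le-\frac y4\,\mathbb P(E_n\mid\mathcal F_{\tau_n})+\mathbb E\big[(|N_1|-y/4)^+\mid\mathcal F_{\tau_n}\big]+\mathbb E(|N_2|-c_2L^2)^+ .$$
The last two terms are at most $Ce^{-cL^2}$, because $y^{2-1/50}\ge L^2$. They are therefore negligible. Summing over $n$, we get $R\le y^*-\mathbb E[e^{-r\zeta}]+\text{negligible}$. With (3.22), this proves the claims on $R$ and $\zeta$.

**Step 3: obedience.** In (3.20), $y+[\rho^2-\omega]\ge0$ and $|Z|\le1/r$. The Cauchy-Schwarz inequality gives
$$-\mathbb E[e^{-r\zeta}Y_\zeta]\le Cr^{-2}\,\mathbb E[e^{-r\zeta}]^{1/2}(1+\|\Delta\|).$$
By (3.19) and (3.22), $\|u\|^2$ is at most a negligible multiple of $1+\|u\|$. Hence $\|u\|$ is negligible. ∎

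#### 3.5.3 The Sender's cost

The next lemma is proved in Appendix A.

**Lemma 3.6.** *Under obedience, the end $\tau=\tau_1$ of the first scoring phase satisfies*
$$\mathbb E[e^{-r\tau}]\le C\ell^{-1/16},\qquad \mathbb E[e^{-r\tau}S_\tau]\le C\ell^{3/4},\qquad \mathbb E\int_0^\tau e^{-rt}\delta^2a^2dt\le(1+o(1))\frac{\sigma^2\ell}{\langle a^2\rangle}.$$

*Proof of Theorem 3.4 (ii).* Define
$$K:=\sum_n\int_{\varsigma_n}^{\tau_n}e^{-rt}\delta^2a^2dt,\qquad K':=\sum_ne^{-r\tau_n}\big(L^2+S_{\tau_n}+Y_n'\mathbf 1_{E_n^c}\big).$$
Under obedience the construction regenerates at each $\varsigma_n$, so Lemma 3.6 gives $\sum_n\mathbb E[e^{-r\varsigma_n}]=1+o(1)$. By (3.20), $\mathbb E[|Y_n'|\mid\mathcal F_{\tau_n}]\le C(L^2+S_{\tau_n})$. Since $\ell^{-1/16}L^2=\ell^{31/32}$, we obtain
$$\mathbb EK\le(1+o(1))\sigma^2\ell/\langle a^2\rangle,\qquad \mathbb EK'=o(\ell).\tag{3.23}$$

We transfer (3.23) to an arbitrary $e^{-\ell^2}$-response. Both $K$ and $K'$ are functionals of $\widetilde I$ bounded by $Cr^{-2}$. Their parts not determined by time $T=3\ell/r$ are $O(r)$. The law of $I+\int\phi\,dt$ on $[0,T]$ has relative entropy at most $\frac12\mathbb E\int_0^T\phi^2dt$ with respect to Wiener measure (Lehec, 2013). For $\widetilde I$, this is at most $\frac12b^2r^{-3}\|\Delta\|^2$, which is negligible. Pinsker's inequality then gives (3.23) for the response.

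It remains to bound $\eta$. After $\zeta$, let $\dot x=-\beta x$. At all times,
$$\eta=u+(\rho-\xi(x))+\theta(\widehat X-x).$$
Let $\mathbf 1_{\rm off}$ indicate the times outside the scoring phases. A rest lasts at most $2Y_n'/\omega$, so
$$\|(1+|\rho|)\mathbf 1_{\rm off}\|^2\le C\,\mathbb EK'+\mathbb E[e^{-r\zeta}]/r=o(\ell).$$
Applying (3.2) to $x$ on each interval $[\tau_n,\varsigma_{n+1})$ and summing, we get
$$\|x\mathbf 1_{\rm off}\|^2+\sum_{n\ge2}\mathbb E\big[e^{-r\varsigma_n}(x_{\varsigma_n-}-x^*)^2\big]=o(\ell).$$
Hence $\|\rho-\xi(x)\|^2=\mathbb EK+o(\ell)$.

The difference $\widehat X-x$ starts at $O(1)$ and has derivative $-\beta(\widehat X-x)+u-k\Delta$ between resets. The resets are at least one unit of time apart, and their sizes were just bounded. Thus $\|\widehat X-x\|^2=o(\ell)$, and
$$\|\eta\|^2\le(1+o(1))\sigma^2\ell/\langle a^2\rangle .$$
By Proposition 3.5, $R=O(\ell^{7/8})$, and $\Pi\le C\,\mathbb E[e^{-r\zeta}]/r$ is negligible. Lemma 3.3 proves (ii). Since $V^-\le V^+$, parts (i) and (ii) give the expansion. ∎

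### 3.6 Devices with secret measurements

Suppose now that the sensor always runs at $b_t=b$, but that $M$ is hidden from the Receiver. A *general device* sends messages that are an arbitrary progressive functional of $M$ and of a secret random seed. A strategy is a weak solution of (3.1) with $\|v\|<\infty$, in which $v$ is a progressive functional of the messages and of an independent private seed. Both seeds are $\mathcal F_0$-measurable.

Here $\widehat X$ is the filter based on the whole sensor, and Lemmas 3.2 and 3.3 hold with $\omega_t=\omega$ and $\Pi=0$. This class allows added noise, delays and secret scores. It also contains the rule that shows $M$ until $\zeta$.

**Theorem 3.7.** *Assume that $x^{\rm S}\ne Fx^{\rm R}/(F+\kappa^2)$, that is, $m\neq0$ at $r=0$. There is $c>0$ such that, for small $r$, every $1$-response to every general device satisfies*
$$rJ^{\rm S}\ge\bar V+c\,r\log(1/r).$$

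*Proof.* Playing $v=0$ from a stopping time $\tau$ onwards gives the continuation rent $-G^2\widehat X_\tau^2/(2\kappa+r)$. In particular $R\ge-C$. By Lemma 3.3, we may assume that $R$ and $\|\eta\|^2$ are $O(\ell)$, and we must prove $\|\eta\|^2\ge c\ell$.

Take $x$ and $y$ as in Section 3.4, and put $\tilde\eta:=D-\xi(x)=\eta-\theta y$. Then $\|\tilde\eta\|\le C\|\eta\|$ and $\dot y=-\beta y+\tilde\eta$. The assumption gives $|\langle z\rangle|\ge c$.

Fix $T\in[\ell^{10},1/r]$, and set
$$\Delta_t:=-\operatorname{sgn}\langle z\rangle\,\frac{t\wedge1}{\sqrt T},\qquad \tau:=T\wedge\inf\Big\{t:\int_0^tv^2ds\ge T^2\Big\}.$$
The Receiver steers by $\Delta$ until $\tau$ and then plays $v=0$. He can do this without seeing $M$, because steering adds the deterministic function $u-G\Delta$ to his control. Each moment of the density $\mathcal Z=d\mathbb Q/d\mathbb P$ is bounded uniformly in $T$. The incentive constraint gives
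$$R+1\ge\mathbb E^{\mathbb Q}\int_0^\tau e^{-rt}\big(\omega-(\xi(x)+\tilde\eta+u)^2\big)dt-C\,\mathbb E^{\mathbb Q}[1+x_\tau^2+y_\tau^2].\tag{3.24}$$

Under $\mathbb Q$, the process $x$ has the additional drift $k\Delta$. By (3.6) and the identity $\mathcal Lz=-\alpha(z-\langle z\rangle)$, the $\mathbb Q$-drift of $U(x)-2\xi(x)\Delta+b\Delta z(x)/\alpha$ is
$$\omega-\xi^2-2\xi u+b\Delta\langle z\rangle+O\big(T^{-1}+|\dot\Delta|(1+|x|)\big).$$
We have $\mathbb E^{\mathbb Q}\sup_{t\le T}x_t^2\le C\ell$. Also $\mathbb E\int_0^Tv^2dt\le CT$, so $\mathbb P(\tau<T)\le C/T$ and $\mathbb Q(\tau<T)\le CT^{-1/2}$. Since $rT\le1$, Itô's formula yields
$$\mathbb E^{\mathbb Q}\int_0^\tau e^{-rt}(\omega-\xi^2-2\xi u)dt\ge c\sqrt T-C\ell .$$
Let $N:=\int_0^\tau\tilde\eta^2dt$ and $\phi(t):=(\mathbb E\tilde\eta_t^2)^{1/2}$. We have $y_\tau^2\le CN$, and $\mathbb E^{\mathbb Q}|\xi(x_t)\tilde\eta_t|\le C\phi(t)$ by Hölder's inequality. Thus (3.24) implies
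$$c\sqrt T\le C\ell+C\int_0^T\phi(t)dt+C\,\mathbb E^{\mathbb Q}N .$$

Now $\tilde\eta=v+G\widehat X-\xi(x)$, and $\widehat X$ is an Ornstein-Uhlenbeck process plus a stable convolution of $v$. The definition of $\tau$ therefore gives $\mathbb EN^2\le CT^4$. Splitting on the event $\{\mathcal Z>T^{1/4}\}$,
$$\mathbb E^{\mathbb Q}N\le T^{1/4}\,\mathbb EN+CT^2\big(T^{-4}\,\mathbb E\mathcal Z^{18}\big)^{1/2}\le C\ell T^{1/4}=o(\sqrt T).$$
Hence $\int_0^T\phi\,dt\ge c\sqrt T$ for every $T\in[\ell^{10},1/r]$. Hardy's inequality concludes the proof:
$$C\|\eta\|^2\ge4\int_0^{1/r}\phi^2dt\ge\int_0^{1/r}\Big(\frac1T\int_0^T\phi\,dt\Big)^2dT\ge c^2(\ell-10\log\ell).\qquad∎$$

## 4 Application results

The model of Section 2 is that of Section 3 with $F=2\gamma(u_0+p_1)$, once the prior variance is set to $P$. The producer's cost is $k_{\rm I}J^{\rm S}$ plus a constant. At $r=0$,
$$\beta=\sqrt{\kappa^2+F},\qquad m=\frac{p_0-g_0}{2k_{\rm I}}-m_\infty,$$
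where $m_\infty$ is the long-run consumption under a static meter, computed by Aïd et al. (2024, Section 4.1).

A static meter of precision $b$ has long-run cost $P+\nu^2/(2\beta)+m^2$. By Theorem 3.4, programming the meter saves the producer the flow
$$k_{\rm I}\Big[\frac{\nu^2}2\Big(\frac1\beta-\frac1\alpha\Big)+m^2\Big(1-\frac{\beta^4}{\alpha^4}\Big)-\Lambda r\log\frac1r\Big]+o\Big(r\log\frac1r\Big).$$
This is positive for small $r$, since $\alpha>\beta$. The first term is a further reduction of variance. The second comes from a shift $\bar x$ in mean consumption, which a static meter leaves unchanged. The third is the cost of providing incentives through noisy readings.

When $m=0$, equation (3.5) gives $\alpha=\beta^2/\kappa$, and so
$$\bar V=\frac1{2\kappa}\Big[1-\Big(1-\frac{\kappa^2}{\beta^2}\Big)\nu^2\Big],\qquad \Lambda=\frac{(2\beta^2+\kappa k)^2}{b^2\beta^2(\beta^2-\kappa^2)} .$$
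In the patient limit, the variance reduction of the static meter is multiplied by $1+\kappa/\beta$. For large $b$, the variance falls below $1/(2\beta)$, the lower limit for static meters.

Finally, for any $m$, we have $k/b\to1$ as $b\to\infty$. By (3.7), $\Lambda$ and $\lambda$ then have the same positive limit. The coefficient of the logarithmic term therefore does not vanish as the meter improves. Even an accurate meter measures consumption and not effort.

## 5 Conclusion

In the scalar linear-quadratic game with adaptive precision, we have determined the Sender's value up to $o(r\log(1/r))$. To this accuracy she needs no intermediate levels of precision, since a score and a single switch-off time suffice. When the players disagree on the long-run mean, secrecy cannot improve the order of the correction.

We have not determined the optimal device at a fixed discount rate, nor the exact constant for devices with secret measurements. The multidimensional game also remains open. There, the term $H\Delta^2$ in (3.18) becomes a quadratic form that need not be negative, and redundant measurements may lower the volatility of the score.
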